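# A NECESSARY AND SUFFICIENT CONDITION FOR CONVERGENCE OF RECURSIVE RBF NETWORKS WITH GENERAL SHRINKING RECEPTIVE FIELDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider normalized recursive radial basis function (RRBF) nets whose centers and output weights are taken from the training sequence. The kernel is nonnegative, bounded, compactly supported and bounded away from zero near the origin. The receptive field matrices are arbitrary nonrandom positive definite matrices tending to zero. We prove that the mean integrated absolute error (MIAE) tends to zero for every distribution with integrable output if and only if two conditions hold: the volumes of the fields have infinite sum, and the partial sums of their indicators have weighted covers by ellipsoids of bounded cost. If only the second condition fails, the error is unbounded for a noise-free distribution with an input density on the unit cube. A planar example shows that, with all eigenvalues fixed, increasing the number of field orientations can destroy convergence and then restore it.

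## 1. INTRODUCTION

Each hidden node of a radial basis function net responds to inputs in an ellipsoid around its center, called its receptive field. A recursive net adds one node per observation and never alters it, so it holds fields of many sizes and shapes at once. With spherical fields it is the recursive kernel regression estimate. Devroye and Wagner [5] proved its $L_1$ convergence for bounded outputs and inputs with a density. Greblicki and Pawlak [7] found necessary and sufficient conditions for pointwise convergence, Krzyżak [11] studied global convergence, and Györfi, Kohler and Walk [8] proved universal $L_2$ consistency.

The closest earlier work is that of Mazurek, Krzyżak and Cichocki [12]. They allowed each node its own diagonal matrix and gave sufficient conditions for MIAE convergence under all distributions with integrable output. They also suggested that the passage to positive definite matrices is routine.

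Convergence results of this kind rest on the domination condition of Stone [13], which is also necessary (see [9] for recent work on this condition). It has to be checked for every input distribution. For a single field shape this is done by a covering argument [3, 4]. We know of no geometric description of the mixtures of shapes for which it holds.

The present paper gives such a description, and so determines how far the convergence theorem of [12] can be extended for shrinking fields. The fields need not be nested, comparable or aligned. The main step is an inverse theorem: if a sum of indicators of ellipsoids has no cheap cover, then some measure violates domination.

## 2. RRBF NETS AND COVERS

Let $(X,Y),(X_1,Y_1),\dots$ be i.i.d. in $\mathbb R^d\times\mathbb R$ with $E|Y|<\infty$. Let $\mu$ be the law of $X$ and $R(x)=E\{Y|X=x\}$. Vector outputs can be treated coordinatewise. Write $B$ for the closed unit ball and $|\cdot|$ for the volume of a set. An *ellipsoid* is a set $V=\Sigma_V^{1/2}B$ with $\Sigma_V$ positive definite.

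Given positive definite matrices $\Sigma_i$, put $B_i=\Sigma_i^{1/2}B$ and $K_i(x)=K(\Sigma_i^{-1/2}x)$. The RRBF net is

$$f_n(x)=\frac{\sum_{i=1}^nY_iK_i(x-X_i)}{\sum_{i=1}^nK_i(x-X_i)},\qquad 0/0=0. \tag{1}$$

As in [12], the measurable kernel satisfies

$$c_1I_{r_1B}\le K\le c_2I_{r_2B},\qquad c_1,c_2>0, \tag{2}$$

where we may take $0<r_1\le1\le r_2$. The two performance indices of [12] are

$$E|f_n(X)-R(X)|\qquad\text{and}\qquad E|f_n(X_1)-R(X_1)|. \tag{3}$$

Define the summed field and its average over an ellipsoid by

$$A_n=\sum_{i=1}^nI_{B_i},\qquad F_n(V)=\frac1{|V|}\int_VA_n=\sum_{i=1}^n\phi(V,B_i),\qquad \phi(V,W)=\frac{|V\cap W|}{|V|}.$$

A *cover* of $A_n$ is a finite family of weights $a_j\ge0$, points $z_j$ and ellipsoids $V_j$ with $A_n\le\sum_ja_jI_{z_j+V_j}$. Its *cost* is $\sum_ja_j/F_n(V_j)$. Let $\kappa_n$ be the infimum of the costs. Evaluating a cover at $0$, and using the fields themselves as a cover, gives

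$$1\le\kappa_n\le\sum_{i=1}^n\frac1{F_n(B_i)}. \tag{4}$$

A *packing* for $A_n$ is a Borel measure $\lambda$ such that $\lambda(z+V)\le1/F_n(V)$ for all points $z$ and ellipsoids $V$. A cover bounds $\kappa_n$ from above, and a packing bounds it from below by $\int A_n\,d\lambda$.

## 3. CONVERGENCE AND DIVERGENCE OF RRBF NETS

**Theorem 1 (RRBF convergence criterion)** *Assume (2) and $\|\Sigma_i\|\to0$. The following are equivalent.*

- *(a) The first index in (3) tends to zero for every distribution with $E|Y|<\infty$.*
- *(b) The second index in (3) tends to zero for every such distribution.*
- *(c) $\sum_i|B_i|=\infty$ and $\sup_n\kappa_n<\infty$.*
- *(d) $\sum_i|B_i|=\infty$, and there is $N$ such that every $A_n$ has a cover of cost at most $N$ by translates of at most $N$ ellipsoids, which may depend on $n$.*

*If $\sum_i|B_i|=\infty$ and $\sup_n\kappa_n=\infty$, then both indices are unbounded for some distribution in which $X$ has a density on $[0,1]^d$, $Y=R(X)\ge0$ and $EY=1$.*

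Thus universal convergence depends neither on the kernel in (2) nor on the index. By (d), a convergent net needs only boundedly many shapes to cover its fields at any one time.

Apart from (2), the sufficiency proof uses only the boundedness of $\kappa_n$ and

$$\sum_{i\le n:\,B_i\not\subset\epsilon B}\frac1{F_n(B_i)}\to0\qquad\text{for every }\epsilon>0. \tag{5}$$

Condition (5) holds if $\|\Sigma_i\|\to0$ and $\sum|B_i|=\infty$, since the sum then has boundedly many terms and $F_n(V)\to\infty$ for every $V$.

In this form the result contains Theorem 1 of [12]. There $\Sigma_i=\mathrm{diag}(\sigma_{ik}^2)$ and $\sigma_k=\min_{i\le n}\sigma_{ik}$. It is assumed that $n\prod_k\sigma_k\to\infty$, that

$$\Gamma_n=\sum_{i=1}^n\frac{\prod_k\sigma_{ik}}{n\prod_k\sigma_k} \tag{6}$$

is bounded, and that the terms with $\|\Sigma_i\|\ge\epsilon$ have a vanishing sum. All the fields contain the ellipsoid with semi-axes $\sigma_k$, so the $i$-th term of (6) is at least $1/F_n(B_i)$. Hence $\kappa_n\le\Gamma_n$ and (5) holds.

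Necessity rests on the next result, whose constant does not depend on the number or the shapes of the fields.

**Theorem 2 (inverse covering theorem)** *Let $n$ and $B_1,\dots,B_n$ be arbitrary. Let $\rho,S\ge1$ and $H_n(x)=\rho^{-d}A_n(x/\rho)$. If*

$$\int\frac{A_n\,d\lambda}{1+H_n*\lambda}\le S\qquad\text{for every packing }\lambda, \tag{7}$$

*then $\kappa_n\le(2S)^{CS}$, where $C$ depends only on $d$ and $\rho$.*

## 4. PROOFS

The letter $C$ denotes varying constants that depend only on $d$, $\rho$ and the constants in (2). In Sections 4.1 and 4.2 we fix $n$ and drop it from the notation.

### 4.1. Covers and packings

**Lemma 1** *For ellipsoids $V,W$, $z\in\mathbb R^d$, $0<\epsilon\le1$ and $t\ge1$:*

1. *$|V\cap(z+W)|\le|V\cap W|$;*
2. *$V$ is covered by at most $(3/\epsilon)^d/\phi(V,W)$ translates of $\epsilon W$;*
3. *$F(W)\phi(V,W)\le3^dF(V)$;*
4. *$t^{-d}F(V)\le F(tV)\le F(V)$.*

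*Proof.* Part 1 is Anderson's inequality [1]. For part 2, take a maximal set of points of $V$ around which the translates of $(\epsilon/2)(V\cap W)$ are disjoint. These translates lie in $\frac32V$, which bounds their number, and their doubles cover $V$. For part 3, cover $W$ by translates of $V$ and note that $\int_{z+V}A\le\int_VA$ by part 1. Part 4 follows from $tV\supset V$ and $A(tx)\le A(x)$. ∎

Packings are preserved by passing to a smaller measure, by mixing, by translation and by reflection. By part 4, the image of a packing under $x\mapsto x/t$, $t\ge1$, is a packing after multiplication by $t^{-d}$.

**Lemma 2** *$\kappa$ is the maximum of $\int A\,d\lambda$ over packings, and a finite measure attains it.*

*Proof.* Clearly $\int A\,d\lambda\le\kappa$. Let $\nu$ range over probability measures on the compact set $\Omega=\bigcup_{i\le n}B_i$. Let $q$ range over finitely supported probability distributions on pairs $(z,V)$. Put

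$$\Phi(\nu,q)=\int\frac{\sum_jq_jF(V_j)I_{z_j+\operatorname{int}V_j}}{A}\,d\nu .$$

The integrand is lower semicontinuous on $\Omega$. So $\Phi$ is affine in each argument and lower semicontinuous in $\nu$, which ranges over a weakly compact convex set. The minimax theorem [6] gives $\min_\nu\sup_q\Phi=\sup_q\min_\nu\Phi$.

If the integrand has minimum $m>0$, the weights $q_jF(V_j)/m$ form a cover of cost $1/m$. Hence the common value is at most $1/\kappa$. For a minimizing $\nu$, the measure $d\lambda=\kappa\,d\nu/A$ satisfies the packing inequalities for open ellipsoids. Lemma 1(4) with $t\downarrow1$ extends them to closed ones. Finally, $\int A\,d\lambda=\kappa$. ∎

The next lemma uses $\epsilon$-nets as they are used in geometric set covering [2]. It shows that (c) implies (d), and the converse is immediate.

**Lemma 3** *$A$ has a cover of cost at most $C\kappa^2$ by translates of at most $C\kappa\log(2\kappa)$ ellipsoids.*

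*Proof.* Put $\tilde\phi(V,W)=\det(I+\Sigma_V\Sigma_W^{-1})^{-1/2}$. The ellipsoid $U=\{x:x^t(\Sigma_V^{-1}+\Sigma_W^{-1})x\le1\}$ satisfies $U\subset V\cap W\subset\sqrt2U$, so $\tilde\phi\le\phi\le2^{d/2}\tilde\phi$.

Take a cover of cost $c\le2\kappa$ and set

$$q_j=\frac{a_j}{cF(V_j)},\qquad g_j(V)=\frac{F(V_j)\tilde\phi(V,V_j)}{F(V)},\qquad\theta=\frac{2^{-d/2}}{4\kappa}.$$

Lemma 1(3) gives $g_j\le3^d$. Averaging the cover inequality over $V$ and using Lemma 1(1) gives $\sum_jq_jg_j(V)\ge2\theta$. Thus $J(V)=\{j:g_j(V)\ge\theta\}$ has $q$-measure at least $3^{-d}\theta$.

Membership in $J(V)$ is a linear inequality in $F(V_j)^2$ and the monomials of degree at most $d$ in the entries of $\Sigma_{V_j}^{-1}$. The sets $J(V)$ therefore have VC dimension at most $C$. By the $\epsilon$-net theorem [10], a family of VC dimension $D$ admits $O((D/\epsilon)\log(2D/\epsilon))$ points that meet all its members of measure at least $\epsilon$. So some $C\kappa\log(2\kappa)$ indices meet every $J(V)$.

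For $j\in J(V)$, Lemma 1(2) covers $V$ by translates of $V_j$ at cost at most $3^d/(\theta F(V))$. Apply this to each member of the original cover, using only the selected indices. The total cost is at most $3^dc/\theta$. ∎

### 4.2. Proof of Theorem 2

Call a random vector *$s$-spread* if $s$ times its law is a packing. Adding an independent vector preserves this property. Division by $t\ge1$ replaces $s$ by $t^{-d}s$. Conditioning on an event of probability at least $u$ replaces $s$ by $us$.

The following lemma uses the maximal determinant argument familiar from Auerbach's lemma.

**Lemma 4** *Let $m>d$, and let $Z_1,\dots,Z_m$ be $s$-spread and have densities. Let $\tau_1,\dots,\tau_m$ be uniform on $[1/2,1]$, with all $2m$ variables independent. For any fixed signs,*

$$EA\Big(\sum_i\pm\tau_iZ_i\Big)\le C_{d,m}/s .$$

*Proof.* For a set $J$ of $d$ indices let $M_J$ have columns $Z_i$, $i\in J$. It is almost surely invertible. Put $V_J=\sqrt d\,M_JB$, and let $\Omega_J$ be the event that all the $Z_i$ lie in $V_J$. If $J$ maximizes $|\det M_J|$, Cramer's rule puts every $Z_i$ in $M_J[-1,1]^d\subset V_J$. So the events $\Omega_J$ cover the probability space, up to a null set.

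Given the $Z_i$, the sum has a density bounded by $2^d/|\det M_J|$. On $\Omega_J$ it lies in $mV_J$. The conditional expectation of $A$ is then at most $C_{d,m}F(mV_J)\le C_{d,m}F(V_J)$. Choosing any $j\notin J$,

$$E\{F(V_J)I_{\Omega_J}\}\le E\{F(V_J)P(Z_j\in V_J\mid M_J)\}\le1/s .$$

Sum over $J$. ∎

Define

$$\psi(t)=\sup\Big\{\int A\,d\lambda:\ \lambda\text{ is a packing},\ \lambda(\mathbb R^d)\le t\Big\}.$$

This function is concave, nondecreasing and at most $nt$, hence continuous. It equals $\kappa$ for large $t$. The invariance properties of packings give

$$H*\lambda\le\psi(\lambda(\mathbb R^d))\qquad\text{for every finite packing }\lambda. \tag{8}$$

**Lemma 5** *Under (7) there is $Q$ with $16\le Q\le(2S)^C$ such that $\psi(Qt)\le Q\psi(t)/4$ whenever $\psi(t)\ge1$.*

*Proof.* Suppose that $Q\ge16$, $\psi(t)\ge1$ and $\psi(Qt)>Q\psi(t)/4$. It suffices to deduce $Q\le(2S)^C$. We construct a spread vector on which $A$ is large, show by (7) that $A$ stays large on repeated differences, and compare with Lemma 4.

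Put $p=\psi(t)/t$, so that $pt\ge1$. Concavity gives $\psi(u)\le p(u+t)$ for all $u$. Applying this to the restriction of a packing $\lambda$ to $\{A>p\}$ yields

$$\int(A-p)_+\,d\lambda\le pt. \tag{9}$$

Choose a packing $\lambda$ of mass at most $Qt$ with $\int A\,d\lambda>Qpt/4$. Since

$$A\le p/8+pI_{\{A\ge p/8\}}+(A-p)_+,$$

we get $\lambda\{A\ge p/8\}\ge Qt/8-t\ge Qt/16$. So there is a $(Qt/16)$-spread vector $\xi$ with $A(\xi)\ge p/8$.

Let $\omega$ be uniform on a ball contained in all the $B_i$, and let $\tau$ be uniform on $[1/2,1]$, with $\xi,\omega,\tau$ independent. Put $Z=(\xi+\omega)/2$ and $U_0=\tau Z$. Then $Z$ has a density, and both vectors are $s$-spread with $s=4^{-d-2}Qt$. Convexity of the fields gives $A(U_0)\ge p/8$.

Define

$$U_{k+1}=(U_k-U_k')/\rho,\qquad u_0=1/8,\qquad u_{k+1}=u_k^3/(16S),$$

where $U_k'$ is an independent copy of $U_k$. The vector $U_k$ is $\rho^{-kd}s$-spread. Let $\ell$ be the least integer with $2^\ell>d$. Then $1/u_\ell\le(2S)^C$, so we may assume

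$$Q\ge4^{d+4}\rho^{\ell d}S/u_\ell^2. \tag{10}$$

We claim that

$$E\min(A(U_k),p)\ge u_kp,\qquad 0\le k\le\ell. \tag{11}$$

This holds for $k=0$. Suppose that it holds for some $k<\ell$. The event $\{A(U_k)\ge u_kp/2\}$ then has probability at least $u_k/2$. Let $\nu$ be the law of $U_k$ given this event, and put $s'=\rho^{-kd}su_k/2$. Then $s'\nu$ is a packing, and (10) gives $t/s'\le u_k/(8S)$.

Apply (7) to $s'\nu$ and use Jensen's inequality:

$$S\ge\frac{u_kp/2}{1/s'+\int H*\nu\,d\nu}.$$

Let $D$ be the difference of two independent vectors with law $\nu$, divided by $\rho$. It is $\rho^{-d}s'$-spread, so (9) gives

$$\int H*\nu\,d\nu=\rho^{-d}EA(D)\le E\min(A(D),p)+pt/s' .$$

Since $1/s'\le pt/s'$, it follows that

$$E\min(A(D),p)\ge\frac{u_kp}{2S}-\frac{2pt}{s'}\ge\frac{u_kp}{4S}.$$

Removing the two conditionings costs a factor of at most $4/u_k^2$. This proves (11) for $k+1$.

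Finally, $U_\ell$ has the law of $\sum_{i\le2^\ell}\pm\tau_i\rho^{-\ell}Z_i$, where the $Z_i$ are independent copies of $Z$. By (11) and Lemma 4,

$$u_\ell p\le C/(Qt)\le Cp/Q.$$

Hence $Q\le C/u_\ell\le(2S)^C$. ∎

To finish the proof of Theorem 2, take this $Q$ and let $N\ge1$ satisfy $(2Q)^N\le\kappa$. For $1\le j\le N$ choose $t_j$ with $\psi(t_j)=\psi_j:=2^NQ^j$. Choose packings $\lambda_j$ of mass at most $t_j$ with $\int A\,d\lambda_j\ge\psi_j/2$. By (8), $g_k=H*\lambda_k/\psi_k\le1$.

Let $k<j$. Since $H$ is even, the packing $g_k\lambda_j$ has mass

$$\psi_k^{-1}\int H*\lambda_j\,d\lambda_k\le\psi_jt_k/\psi_k=Q^{j-k}t_k .$$

Repeated use of Lemma 5 gives

$$\int Ag_k\,d\lambda_j\le\psi(Q^{j-k}t_k)\le4^{k-j}\psi_j .$$

So $g_k$ has mean at most $2\cdot4^{k-j}$ under the probability measure $\pi_j$ proportional to $A\,d\lambda_j$.

Put $b_j=2^{N-j}$ and $\lambda=\sum_jb_j\lambda_j/\psi_j$. The coefficients $(2Q)^{-j}$ sum to less than one, so $\lambda$ is a packing. Moreover,

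$$\int(1+H*\lambda)\,d\pi_j\le1+\sum_{k\ge j}b_k+2\sum_{k<j}4^{k-j}b_k\le4b_j .$$

By (7) and Jensen's inequality, $S\ge\sum_j(b_j/2)/(4b_j)=N/8$. Therefore $\kappa\le(2Q)^{8S+1}\le(2S)^{CS}$. ∎

### 4.3. Proof of Theorem 1

Let $T$ stand for either $X$ or $X_1$. In both cases $T$ is independent of the pairs with $i\ge2$. Write $f_n(T)=\sum_iw_{ni}Y_i$ for the weighted sum in (1).

**Sufficiency.** Assume (5) and $\sup\kappa_n<\infty$. Taking $\epsilon$ small in (5) gives $F_n(B_1)\to\infty$. By Lemma 1(3), $F_n(V)\to\infty$ for every $V$.

Put $m_n(x)=\sum_{i\le n}\mu(x+r_1B_i)$ and $\phi_i=\phi(V,B_i)$. We adapt the covering argument of [3, 4]. Cover $z+V$ by $C/\phi_i$ translates of $(r_1/2)B_i$. Each translate lies in $x+r_1B_i$ for each of its points $x$, so

$$\int_{z+V}\frac{\mu(dx)}{\mu(x+r_1B_i)}\le\frac C{\phi_i}.$$

The Cauchy–Schwarz inequality gives $F_n(V)^2/m_n(x)\le\sum_i\phi_i^2/\mu(x+r_1B_i)$. Hence

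$$\int_{z+V}\frac{d\mu}{m_n}\le\frac C{F_n(V)}. \tag{12}$$

Thus $d\mu/(Cm_n)$ is a packing, and $m_n\uparrow\infty$ $\mu$-almost everywhere. By the second Borel–Cantelli lemma,

$$N_n=\sum_{j=2}^nI_{\{X_j\in T+r_1B_j\}}\to\infty\quad\text{a.s.}$$

So, almost surely, $\max_iw_{ni}\to0$ and $\sum_iw_{ni}=1$ eventually.

For $i\ge2$ let $N_{ni}$ be $N_n$ without its $i$-th term. By (2),

$$w_{ni}\le\frac{2c_2}{c_1}\,\frac{I_{\{T-X_i\in r_2B_i\}}}{1+N_{ni}}.$$

A sum $N$ of independent indicators satisfies $E\frac1{1+N}=\int_0^1Eu^N\,du\le\min(1,1/EN)$. Since $E\{N_{ni}|T\}\ge m_n(T)-2$, the conditional mean of $1/(1+N_{ni})$ given $(T,X_i,Y_i)$ is at most $3/m_n(T)$. Together with (12), this gives for integrable $\zeta_i=\zeta(X_i,Y_i)$

$$E\sum_{i=2}^nw_{ni}|\zeta_i|\le C\,E\Big\{|\zeta_1|\int A_n\Big(\frac{x-X_1}{r_2}\Big)\frac{\mu(dx)}{m_n(x)}\Big\}\le C\kappa_nE|\zeta_1|. \tag{13}$$

In the same way $Ew_{ni}\le C/F_n(B_i)$ for $i\ge2$. By (5), the total weight of the nodes beyond any fixed distance from $T$ tends to zero in mean. Also $Ew_{n1}|\zeta_1|\to0$ by dominated convergence.

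The rest is Stone's approximation argument [13]. Given $\epsilon>0$, truncation and $L_1(\mu)$ approximation give $Y=g(X)+e+\zeta$, where $g$ is bounded and uniformly continuous, $e$ is bounded with $E\{e|X\}=0$, and $E|\zeta|\le\epsilon$. Then $\sum_iw_{ni}g(X_i)-g(T)\to0$ in mean, and

$$E\Big(\sum_iw_{ni}e_i\Big)^2\le\|e\|_\infty^2E\max_iw_{ni}\to0.$$

Since $E|R(T)-g(T)|\le\epsilon$, (13) gives $\limsup E|f_n(T)-R(T)|\le(1+C\sup\kappa_n)\epsilon$. This proves (a) and (b).

**Necessity of $\sum|B_i|=\infty$.** Suppose that the sum is finite. Let $X$ be uniform on $[0,1]^d$, and let $Y$ indicate that its first coordinate exceeds $1/2$. Then $D=\sum_{j\ge1}K_j(T-X_j)$ has finite mean. With positive probability $R(T)=0$, $Y_2=1$ and $T-X_2\in r_1B_2$. On this event $f_n(T)\ge c_1/D$ for all $n\ge2$. So (a) and (b) both fail.

**Necessity of $\sup\kappa_n<\infty$.** Suppose that $\sum|B_i|=\infty$ and $\kappa_n$ is unbounded. Take $\rho=1+2r_2/r_1$. By Theorem 2 there are packings for $A_n$ on which the integrals in (7) are unbounded in $n$. Restricting these packings to a fixed ball $\delta B$ lowers the integrals by $o(1)$, by (5). It leaves total mass at most $1/F_n(\delta B)\to0$.

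Choose disjoint closed balls $D_0$ and $z_k+2\delta_kB$, $k\ge1$, in $[0,1]^d$. Let $\ell_k<\infty$ be the number of indices $i$ with $r_2B_i\not\subset\delta_kB$. We can choose $n_k\uparrow\infty$ and packings $\lambda_k$ for $A_{n_k}$, supported in $\delta_kB$ and of mass at most $2^{-k-2}$, with

$$\int\frac{A_{n_k}\,d\lambda_k}{1+H_{n_k}*\lambda_k}\ge4^k(1+\ell_k). \tag{14}$$

Choose $0<\eta_k\le\delta_k/2$ with $2\eta_kB\subset(r_1/2)B_i$ for all $i\le n_k$. Define two measures on $z_k+\delta_kB$:

- $\mu_k$ is the image of $\lambda_k\otimes\mathrm{Unif}(\eta_kB)$ under $(\xi,\omega)\mapsto z_k+r_1\xi/2+\omega$;
- $\mu_k'$ is uniform on $D_k=z_k+\eta_kB$, with mass $2^{-k-2}/n_k$.

Let $\mu$ be the sum of all these measures, with the remaining probability spread uniformly on $D_0$. It has a density. Set

$$Y=R(X),\qquad R=\sum_{k\ge1}2^{-k}I_{D_k}/\mu(D_k),$$

so that $EY=1$.

Put $G_n=\sum_{i\le n}K_i$. For $i\ge2$, the denominator of $w_{ni}$ is at most $2c_2+\sum_{2\le j\le n,\,j\ne i}K_j(T-X_j)$. Jensen's inequality, given $(T,X_i)$, yields

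$$Ef_n(T)\ge\iint\frac{R(z)G_n(x-z)}{2c_2+G_n*\mu(x)}\,\mu(dx)\mu(dz)-\frac12, \tag{15}$$

where $1/2$ bounds the contribution of $K_1$ to the numerator.

Take $n=n_k$, $z\in D_k$ and $x=z_k+r_1\xi/2+\omega$, with $\xi\in\delta_kB$ and $\omega\in\eta_kB$. The choices of $\eta_k$ and $\rho$ give

$$G_n(x-z)\ge c_1A_n(\xi),\qquad G_n*\mu(x)\le c_2\big(\rho^dH_n*\lambda_k(\xi)+1+\ell_k\big).$$

The three terms on the right come from $\mu_k$, from $\mu_k'$, and from the rest of $\mu$, which is farther than $\delta_k$ from $x$. By (14) and (15), $Ef_{n_k}(T)\ge2^k/C-1/2$. Both indices are therefore unbounded. With Lemma 3, this completes the proof. ∎

## 5. RESULTS FOR ROTATING RECEPTIVE FIELDS

Let $d=2$, $0<\beta<\alpha<1/2$ and $0\le\gamma<1$. Block $k$ consists of the indices $2^k\le i<2^{k+1}$. Put

$$h_k=2^{-\alpha k},\qquad L_k=2^{\beta k},\qquad M_k=\lceil2^{\gamma k}\rceil .$$

For odd $i$ in block $k$, let $B_i$ be the disc of radius $h_k$. For even $i$, let $B_i$ have semi-axes $h_kL_k$ and $h_k/L_k$, with its major axis at angle $\pi i/(2M_k)$. These ellipses cycle through $M_k$ equally spaced directions. The eigenvalues of $\Sigma_i$ do not depend on $\gamma$.

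**Theorem 3 (effect of orientation)** *Assume (2).*

1. *The net just described satisfies (a) and (b) if and only if $\gamma=0$ or $\gamma\ge2\beta$.*
2. *Give every node of block $k$ the ellipse, at angle $\pi i/M_k$. If $0<\gamma<2\beta$, both indices are unbounded for some distribution with $E|Y|<\infty$.*

For $\gamma=0$ the matrices in part 1 are diagonal and $\Gamma_n$ grows like $n^\beta$. So the boundedness of (6) is not necessary, even for diagonal matrices. In part 2 the semi-axes satisfy all the hypotheses of [12, Theorem 1]. That theorem therefore does not extend to positive definite matrices by reading the $\sigma_{ik}^2$ as eigenvalues.

*Proof.* The fields shrink and their areas have infinite sum, so by Theorem 1 it suffices to estimate $\kappa_n$. Let $n$ lie in block $k$, with $k$ large, and write $h,L,M$ for $h_k,L_k,M_k$. Implied constants depend only on $\alpha,\beta,\gamma$. Each direction occurs $O(2^j/M_j)$ times in block $j$. Also

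$$\int A_n\lesssim\sum_{j\le k}2^jh_j^2\lesssim2^kh^2,\qquad F_n(hB)\gtrsim2^k,$$

where the second bound concerns part 1.

*The case $\gamma=0$.* All the discs contain $hB$. All the ellipses contain the ellipse $V$ of block $k$, so $F_n(V)\gtrsim2^k$. Cover each field by translates of $hB$ or of $V$, using Lemma 1(2). The cost is $\lesssim\int A_n/(2^kh^2)\lesssim1$.

*The case $\gamma\ge2\beta$.* A point $x$ with $h_j\le\|x\|\le h_jL_j$ lies in the ellipses of $\lesssim1+M_jh_j/(L_j\|x\|)$ directions of block $j$. The second term dominates because $M_j\ge L_j^2$. Hence

$$A_n\lesssim\sum_{j\le k}2^j\Big(I_{h_jB}+\sum_{2\le2^m\le2L_j}\frac{I_{2^mh_jB}}{2^mL_j}\Big).$$

The right side has integral $\lesssim2^kh^2$, and all its discs contain $hB$. Covering them by translates of $hB$ again has bounded cost.

*The case $0<\gamma<2\beta$.* The argument applies to both parts. It uses a bush of segments, as in the standard example for the Kakeya maximal function. Let $n=2^{k+1}-1$, and let $V$ have semi-axes $u\ge v$. We claim that

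$$F_n(V)\lesssim\frac{2^kh^2}{uv},\qquad F_n(V)\lesssim2^k\Big(\frac hu+\frac1M\Big). \tag{16}$$

The first bound follows from the bound on $\int A_n$. For the second, let $l_i$ be the length of the central chord of $B_i$ parallel to the major axis of $V$. Then $\phi(V,B_i)\le\min(1,l_i/u)$. In block $j$, a disc has $l_i=2h_j$, and an ellipse at angle $\vartheta$ to this axis has $l_i\le2h_j/(L_j|\sin\vartheta|)$. The two nearest directions account for $O(2^j/M_j)$ nodes. The other nodes of the block have

$$\sum l_i\lesssim2^jh_j\big(1+\log(2M_j)/L_j\big)\lesssim2^jh_j .$$

Summing over $j\le k$ proves (16).

Let $N=\lfloor\min(M,L)\rfloor$, and choose $N$ directions of block $k$ with mutual angles $\gtrsim1/N$. In each direction take the segment from distance $hL/2$ to distance $hL$ from the origin. Let $\nu$ be the uniform probability measure on these segments. On its support $A_n\gtrsim2^k/M$.

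The segments are $\gtrsim\Delta=hL/N$ apart. A set of diameter $O(u)$ with $u\le\Delta$ therefore has $\nu$-measure $\lesssim u/(NhL)$. In particular, a square of side $\Delta$ has measure $\lesssim N^{-2}$. Put $u'=\min(u,hL)$. For $u>\Delta$, the set $(z+V)\cap hLB$ is covered by $\lesssim(u'/\Delta)(1+v/\Delta)$ such squares. In either case,

$$\nu(z+V)\lesssim\frac{u'}{NhL}+\frac{uv}{(hL)^2}.$$

Multiplying the two terms by the appropriate bounds in (16),

$$\nu(z+V)F_n(V)\lesssim2^k\Big(\frac1{NL}+\frac1{NM}+\frac1{L^2}\Big).$$

So $\nu$ divided by a constant multiple of the right side is a packing. It gives

$$\kappa_n\gtrsim\min(NL/M,\ N,\ L^2/M)\gtrsim\min(M,\ L^2/M)\to\infty.\qquad∎$$

## 6. CONCLUSIONS

For kernels satisfying (2) and nonrandom shrinking receptive fields, universal MIAE convergence of RRBF nets is decided by the total volume of the fields and the covering cost $\kappa_n$. The cost depends on how the fields overlap, and Theorem 3 shows that no condition on eigenvalues alone can replace it. We do not know whether the bound in Theorem 2 can be made polynomial in $S$. Kernels of unbounded support, data-dependent fields and rates of convergence are not covered by these results.
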